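# The Dimension of the Equilibrium Set in Dynamic Collective Choice with Nonuniform Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a swarm or an electorate must settle on one of several alternatives, it is natural to describe the outcome by the way the group splits. In the dynamic collective choice game of Salhab, Malhamé and Le Ny, this description is complete for identical agents: with two destinations, one number determines a mean field equilibrium. We ask how many numbers are needed when the agents' linear dynamics vary within a compact set. We show that (i) for scalar states, the terminal mean always suffices; (ii) in any fixed dimension, $O(\log\kappa/\log\log\kappa)$ samples of the mean path suffice, if the agents have no a priori preferences and their initial states are independent of their dynamics, with one-dimensional marginal densities at most $\kappa$; (iii) this order is optimal in dimension two or more, even with two destinations, any given horizon, and dynamics arbitrarily close to a single integrator. In the examples, the equilibria contain a ball of that dimension on which the population always splits evenly. For large even $N$, the same construction gives $N$ agents with $N^{c\log N/\log\log N}$ fixed point paths, against at most $N+1$ for identical agents.

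## I. Introduction

Bees selecting a nest, robots selecting a site and voters selecting a candidate all balance individual effort against the wish to stay with the group. Salhab, Malhamé and Le Ny [1] modeled such decisions as a Mean Field Game (MFG) [2], [3], in which linear agents move towards one of $l$ destinations while tracking their mean. One of their main results is that, for a uniform population, the equilibrium paths correspond one to one to the fixed points of a map on the simplex of splits. An infinite dimensional problem thus reduces to $l-1$ unknowns. For nonuniform populations they give no reduction, and obtain an equilibrium from Schauder's theorem. Since the members of a group are never exactly alike, we ask how much of the reduction survives.

A related reduction appears in economics, where the static binary model of Brock and Durlauf [4] leads to one scalar equation. For the noisy version of the dynamic game with $k$ types of agents, [5] reduces the problem to $k\times l$ stochastic matrices, assuming that a Riccati equation is solvable. The number of unknowns there grows with the number of types. The scalar map of [5] is used in [6] to prove symmetry breaking for identical agents, and [7] gives algebraic conditions under which other MFGs reduce in dimension. Multiple equilibria [8] and continua of equilibria [9, Proposition A.1] are known in other MFGs. For the collective choice model, we know of no earlier reduction whose size is independent of the number of types, and of no lower bound on the size of a reduction for nonuniform populations.

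## II. Problem Statement and Contributions

### A. Stochastic and Deterministic Cases

We use the model of [1, Section VI]. An agent has a type $\theta=(A,B,M_1,\dots,M_l)$ in a compact set $\Theta$, with $M_j>0$, and dynamics

$$\dot x=Ax+Bu,\qquad x(0)=x^0\in\mathbb R^n. \tag{1}$$

Given a continuous path $\hat x$, it minimizes

$$\int_0^T\Big\{\frac q2|x-\hat x|^2+\frac r2|u|^2\Big\}dt+\min_{j=1,\dots,l}\frac{M_j}{2}|x(T)-p_j|^2, \tag{2}$$

where $q,r,T>0$ and the destinations $p_j$ are distinct. Ties are resolved in favor of the smallest index.

A population is a probability law for $(\theta,x^0)$ with $\mathbb E|x^0|<\infty$. In the *stochastic case* it is a product $P_\theta\otimes P_0$. In the *deterministic case* it is the empirical law of $N$ agents. Let $G(\hat x)$ be the mean of the optimal states, and let $\mathcal E$ be the set of fixed points of $G$. In the stochastic case these are the mean field equilibria.

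*Definition 1:* The dimension $d(\mathcal E)$ is the least $d$ for which there is a continuous injection of $\mathcal E$, with the supremum norm, into $\mathbb R^d$.

Thus $d(\mathcal E)$ counts the continuous statistics needed to tell equilibria apart. It is at most $l-1$ in the uniform setting of [1, Theorem 6]. By invariance of domain, it is at least $m$ if $\mathcal E$ contains an $m$-dimensional ball.

Some of our results use the following assumptions.

*Assumption 1:* There are no a priori preferences: $M_j=M$ for all $j$ and all types. We then write $\theta=(A,B)$.

*Assumption 2:* The state $x^0$ is independent of $\theta$, and $e^\top x^0$ has a density bounded by $\kappa$ for every unit vector $e$.

The number $1/\kappa$ measures the initial spread of the agents.

### B. Our Contributions

Section III records the structure of the tracking problem. Section IV shows that $d(\mathcal E)\le1$ for every scalar population. Section V gives, under Assumptions 1 and 2, a reduction with $O(\log\kappa/\log\log\kappa)$ unknowns. Our main result, in Section VI, is a matching lower bound for nearly identical planar agents. Consequently, no reduction whose size depends only on $n$, the costs and $\Theta$ is possible in general.

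Several ideas come from elsewhere. The scalar proof is a variation diminishing argument for the Cauchy kernel [10]. The upper bound combines the idea of determining nodes [11] with a Lyapunov–Schmidt reduction. The lower bound uses the mechanism of superoscillations [12], by which a function of fixed exponential type imitates a much faster one on a short interval. Its last step, from an approximate to an exact multiple eigenvalue, is in the spirit of [13].

### C. Notation

We write $|\cdot|$ for the Euclidean norm, $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(0,T)$, $\|\cdot\|$ for $L^2$ and operator norms, and ${}^*$ for adjoints. The positive constants $c,C$ may change from line to line and depend only on $n,q,r,T,M,\Theta$ and the destinations. We set

$$\phi_z(t)=\frac{\sinh(t\sqrt z)}{\sqrt z},\qquad (Rf)(t)=\int_0^t\!\int_s^Tf(s')\,ds'\,ds.$$

The function $\phi_z$ is entire in $z$. The operator $R$ acts componentwise on vector functions. On scalar functions it is compact and positive definite, with eigenvalues $(T/((j-\frac12)\pi))^2$, $j\ge1$.

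## III. Tracking Problem

Once its destination is fixed, an agent responds linearly to its data.

**Lemma 1:** Under Assumption 1, the optimal state of an agent heading for $p$ is

$$x=X_\theta x^0+Y_\theta p+S_\theta\hat x, \tag{3}$$

where the matrices $X_\theta(t),Y_\theta(t)$ are continuous in $(\theta,t)$ and $X_\theta(T)$ is invertible. The agent chooses the destination $p$ that maximizes

$$Mp^\top X_\theta(T)x^0+q\langle Y_\theta p,\hat x\rangle-\tfrac M2\,p^\top(I-Y_\theta(T))p. \tag{4}$$

There are $c_0,C_0>0$ such that every $S_\theta$ belongs to the closed convex set

$$\mathcal S=\{S=S^*:\ 0\preceq S\preceq(1-c_0)I,\ \ S\preceq C_0R\}. \tag{5}$$

*Proof:* See Appendix A.

## IV. Fixed Points – Scalar Case

On the line, one number identifies a fixed point however diverse the agents are. Neither Assumption 1 nor Assumption 2 is needed.

**Theorem 2:** Let $n=1$. For any population, two fixed points of $G$ with the same value at time $T$ coincide. In particular, $d(\mathcal E)\le1$.

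*Proof:* See Appendix A.

## V. Fixed Points – Upper Bound

In higher dimension, we replace the split by samples of the mean path.

**Theorem 3:** There is a constant $C$ such that the following holds under Assumptions 1 and 2. If $k!\ge C^{k+1}\kappa$ and $t_1,\dots,t_k\in[0,T]$ are distinct, then $\hat x\mapsto(\hat x(t_1),\dots,\hat x(t_k))$ is a bijection from $\mathcal E$ onto the fixed points of a bounded Lipschitz map $F:\mathbb R^{nk}\to\mathbb R^{nk}$. In particular, as $\kappa\to\infty$,

$$d(\mathcal E)\le(n+o(1))\frac{\log\kappa}{\log\log\kappa}.$$

*Proof:* See Appendix A.

The bound allows a continuum of types. The map $F$ is evaluated by iterating a contraction.

## VI. Fixed Points – Lower Bounds

### A. Binary Choice in the Plane

In this section $n=l=2$, Assumption 1 holds, and the destinations are $\pm p$ with $p\ne0$. The numbers $q,r,T,M>0$ are arbitrary. The set $\Theta$ is any compact neighborhood of the single integrator $(A,B)=(0,I_2)$.

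For a type $\theta_\alpha$, define its *response* $\psi_\alpha=Y_{\theta_\alpha}p$, and let $\beta_\alpha=MX_{\theta_\alpha}(T)^\top p$. We have $c\le|\beta_\alpha|\le C$. By (4), the agent's choice between $\pm p$ is the sign of

$$\beta_\alpha^\top x^0+q\langle\psi_\alpha,\hat x\rangle. \tag{6}$$

If type $\alpha$ has mass $\pi_\alpha$, centered initial states and mean sign $\bar s_\alpha(\hat x)$, then (3) gives

$$G(\hat x)=\sum_\alpha\pi_\alpha S_{\theta_\alpha}\hat x+\sum_\alpha\pi_\alpha\bar s_\alpha(\hat x)\psi_\alpha. \tag{7}$$

We will make $\bar s_\alpha$ proportional to $\langle\psi_\alpha,\hat x\rangle$ near $\hat x=0$. The problem is then to give the eigenvalue $1$ a high multiplicity, although the responses are almost parallel.

**Lemma 4:** For every sufficiently large $m$, there are $L\le2m^2$ types in $\Theta$, whose responses span a space of dimension at most $Cm$, with the following property. For every norm continuous map $S:(0,\infty)^L\to\mathcal S$, there is $\rho\in[m,m^{Cm}]^L$ such that

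$$\dim\ker\Big(I-S(\rho)-\sum_{\alpha=1}^L\rho_\alpha\psi_\alpha\psi_\alpha^*\Big)=m. \tag{8}$$

*Proof:* See Appendix B.

The types we use sense a path $(w_1,w_2)$ only through the transforms $z\mapsto\langle w_i,\phi_z\rangle$, evaluated near $z=q/r$. Heavily weighted types act as linear constraints. They force the transform of $w_2$ near $q/r$ to be a compressed copy of the transform of $w_1$ on a large disc. The remaining types then read $w_1$ at large negative values of $z$, where $\phi_z$ oscillates, and obtain $m$ nearly orthogonal measurements.

### B. Stochastic Case

**Theorem 5:** In the setting of Section VI-A, for every sufficiently large $\kappa$, there are a finitely supported $P_\theta$ on $\Theta$ and a law $P_0$, with a smooth radial density supported in the unit disc, such that:

1. Assumption 2 holds.
2. $\mathcal E$ contains a ball of a linear space of dimension at least $c\log\kappa/\log\log\kappa$.
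3. For every $\hat x$ in this ball, $\hat x(T)=0$ and exactly half of the population chooses each destination.

*Proof:* See Appendix C.

Theorems 3 and 5 show that the largest value of $d(\mathcal E)$ in this setting has exact order $\log\kappa/\log\log\kappa$.

*Remark 1:* The same order holds for every $n\ge2$, with $\Theta$ a compact neighborhood of $(0,I_n)$. Append coordinates with dynamics $\dot x=u$, zero destination components and independent $\mathcal N(0,\kappa^{-2})$ initial states. The ball of equilibria is preserved, and Assumption 2 holds with $\sqrt2\kappa$.

*Remark 2:* The planar examples satisfy Assumptions 3 and 5 of [1]. Since $|x^0|\le1$, they also satisfy its Assumption 4 when $T$ is below a threshold independent of $\kappa$. Hence $d(\mathcal E)$ is unbounded within the scope of the existence result [1, Theorem 8].

### C. Deterministic Case

The ball in Theorem 5 requires tuned masses. Its finite population counterpart survives small perturbations.

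**Theorem 6:** In the setting of Section VI-A, for every sufficiently large even $N$, there are $N$ agents with types in $\Theta$ for which $G$ has at least $N^{c\log N/\log\log N}$ fixed points. No agent is indifferent at any of these fixed points, and the bound persists under sufficiently small changes of the types and initial states.

*Proof:* See Appendix C.

With identical dynamics there are at most $N+1$ fixed points [1, Theorem 4]. Arbitrarily small differences in the dynamics therefore rule out every polynomial bound. The theorem counts fixed points of $G$, and does not assert that they are exact Nash equilibria of the $N$-player game.

## VII. Conclusion

We have determined how far the finite dimensional description of collective choice extends to nonuniform dynamics. On the line, one number always suffices. In higher dimension, under Assumptions 1 and 2, the worst case requires of order $\log\kappa/\log\log\kappa$ numbers. It remains open to find the sharp constant, to extend Theorem 3 to a priori preferences, and to decide whether Theorem 6 is optimal.

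## Appendix A

### A. Proof of Lemma 1

Formula (3) is standard linear quadratic theory, and $X_\theta$ is the closed loop transition matrix. The optimal cost for destination $p$ is a quadratic form in $(x^0,p,\hat x)$. By the envelope theorem, its gradients in $p$ and $\hat x$ are $M(p-x(T))$ and $q(\hat x-x)$. Its terms containing $p$ are therefore the negative of (4).

Let $\mathcal L$ and $\mathcal L_T$ map $u$ to $x$ and to $x(T)$ when $x^0=0$. Minimizing over $u$ gives

$$S_\theta=q\mathcal L(r+q\mathcal L^*\mathcal L+M\mathcal L_T^*\mathcal L_T)^{-1}\mathcal L^*\preceq q\mathcal L\mathcal L^*(r+q\mathcal L\mathcal L^*)^{-1}.$$

Since $\|\mathcal L\|$ is bounded on $\Theta$, we get $0\preceq S_\theta\preceq(1-c_0)I$. If $\mathcal V$ denotes integration from $0$, then $\mathcal L=\mathcal V(A\mathcal L+B)$ and $R=\mathcal V\mathcal V^*$. Thus $S_\theta\preceq(q/r)\mathcal L\mathcal L^*\preceq C_0R$. ∎

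### B. Proof of Theorem 2

For each agent put $v=qBB^\top/r$ and $z=A^2+v$. Then $z$ lies in a bounded interval $[0,\bar z]$. Eliminating the costate from the optimality conditions gives $\ddot x=zx-v\hat x$. Let $\chi_z=\phi_z/\phi_z(T)$.

Suppose $v>0$. The optimal path with prescribed endpoint $y$ satisfies the same equation, so it is affine in $y$ with slope $\chi_z$. By the envelope theorem, its running cost has the form $W_1(y)+W_2(\hat x)-qy\langle\chi_z,\hat x\rangle$. With our tie rule, the endpoint chosen by the agent thus depends on $\hat x$ only through $\langle\chi_z,\hat x\rangle$. Adding the optimality inequalities for two values of this number shows that the dependence is nondecreasing.

Take two fixed points with difference $w$, where $w(T)=0$. Let $\xi$ be the difference of an agent's two optimal paths, and put $\Delta=\xi(T)$ and $h(z)=\langle\chi_z,w\rangle$. Since $\Delta=0$ when $v=0$, we have

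$$\mathbb E\Delta=0,\qquad \Delta\,h(z)>0\ \text{ whenever }\Delta\ne0. \tag{9}$$

Let $\mu_k=(k\pi/T)^2$ and $g_k=\sqrt{2\mu_k/T}$. Expand in the orthonormal basis $\sqrt{2/T}\sin(k\pi(T-t)/T)$. Integration by parts in $\ddot\xi=z\xi-vw$ gives $(z+\mu_k)\xi_k=g_k\Delta+vw_k$. Likewise, $\chi_z$ has coefficients $g_k/(z+\mu_k)$. Define $\Phi(\mu)=\mathbb E[\Delta/(z+\mu)]$ for $\mu>0$. From $w=\mathbb E\xi$ and Parseval's identity,

$$w_k=\frac{g_k\Phi(\mu_k)}{1-\mathbb E[v/(z+\mu_k)]},\qquad h(z)=\sum_{k\ge1}\frac{c_k\Phi(\mu_k)}{z+\mu_k}. \tag{10}$$

Here $c_k>0$ because $v\le z$, and the series converges absolutely.

If $\Delta=0$ almost surely, then $w=0$. Suppose otherwise. By (9), the analytic function $h$ is not identically zero. Let $z_1,\dots,z_s$ be its sign changes in $(0,\bar z)$. For one choice of sign, $P(z)=\pm\prod_i(z-z_i)$ satisfies $\Delta P(z)>0$ whenever $\Delta\ne0$.

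Suppose $\Phi$ had $s$ distinct positive zeros $\nu_i$. The function $P(z)/\prod_i(z+\nu_i)$ is a linear combination of $1$ and the $1/(z+\nu_i)$. Its product with $\Delta$ would then have zero expectation, which is impossible. The same argument excludes $s=0$. Hence $s\ge1$, and $\Phi$ has at most $s-1$ positive zeros.

There is therefore a nonzero polynomial $Q$ of degree at most $s-1$ with $Q\Phi\ge0$ on $(0,\infty)$. Write $Q(\mu)/\prod_i(\mu+z_i)=\sum_ia_i/(\mu+z_i)$. By (10),

$$0=\sum_ia_ih(z_i)=\sum_k\frac{c_k\Phi(\mu_k)Q(\mu_k)}{\prod_i(\mu_k+z_i)}.$$

All terms on the right are nonnegative and only finitely many vanish, a contradiction. ∎

### C. Proof of Theorem 3

Let $\bar S=\mathbb ES_\theta\in\mathcal S$, and let $\bar p_\theta(y)$ be the mean destination of type $\theta$ when it tracks $y$. By (3), $G$ has the same fixed points as

$$\tilde G(y)=(I-\bar S)^{-1}\,\mathbb E\big[X_\theta x^0+Y_\theta\bar p_\theta(y)\big].$$

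Since $\bar S$ is bounded from $L^2$ to the continuous paths, $\tilde G$ has bounded range in the supremum norm.

Suppose an agent chooses $p_i$ under $y$ and $p_j\ne p_i$ under $y'$. By (4), its initial state lies in a slab, determined by $\theta,i,j,y,y'$, of width at most $C\|y-y'\|_\infty$. Here we use that $|X_\theta(T)^\top(p_i-p_j)|\ge c$. Thus $\Delta_\theta=\bar p_\theta(y)-\bar p_\theta(y')$ satisfies $|\Delta_\theta|\le\epsilon:=C\kappa\|y-y'\|_\infty$.

Put $w=\tilde G(y)-\tilde G(y')$. Then $\|w\|\le C\epsilon$ and $w=\mathbb E\xi_\theta$, where $\xi_\theta=Y_\theta\Delta_\theta+S_\theta w$. The optimal state $\xi_\theta$ and its costate $\nu_\theta$ are bounded by $C\epsilon$, uniformly in $\theta$ and $t$. They satisfy

$$\dot\xi_\theta=A\xi_\theta-\tfrac1rBB^\top\nu_\theta,\qquad\dot\nu_\theta=-A^\top\nu_\theta-q(\xi_\theta-\mathbb E\xi_\theta).$$

By induction, $\|w^{(k)}\|_\infty\le C^{k+1}\epsilon$. Let $\mathcal I$ be Lagrange interpolation at the times $t_i$. The interpolation error formula shows that $(I-\mathcal I)\tilde G$ has Lipschitz constant at most $C^{k+1}\kappa/k!$. For a suitable constant in the theorem, this is at most $1/2$.

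For $a\in(\mathbb R^n)^k$, let $P_a$ be the polynomial of degree less than $k$ with $P_a(t_i)=a_i$. The equation

$$y=P_a+(I-\mathcal I)\tilde G(y)$$

has a unique solution $y_a$. It is Lipschitz in $a$, and $y_a(t_i)=a_i$. Define $F(a)=(\tilde G(y_a)(t_i))_{i\le k}$. If $F(a)=a$, then $\mathcal I\tilde G(y_a)=P_a$, so $y_a\in\mathcal E$. Conversely, an element of $\mathcal E$ with samples $a$ solves the equation, so it equals $y_a$ and $F(a)=a$. Stirling's formula gives the bound on $d(\mathcal E)$. ∎

## Appendix B

### A. Interpolation Estimates

Put $z_0=q/r$. For real $w\in L^2(0,T)$, let $\tilde w(z)=\int_0^Tw\phi_z\,dt$. For an entire function $f$, let $|f|_\varrho=\max_{|z|\le\varrho}|f(z)|$.

**Lemma 7:** Let $u_1,\dots,u_k\in[-\varrho,\varrho]$ be distinct. Let $f$ be entire and real on $\mathbb R$, with Lagrange interpolant $\mathcal If$ at these nodes.

(a) For every $w$, $|\tilde w|_\varrho\le Ce^{T\sqrt\varrho}\|w\|$.

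(b) If $\varrho'\ge2\varrho$, then $|f-\mathcal If|_\varrho\le2(4\varrho/\varrho')^k|f|_{\varrho'}$.

(c) If $\varrho\ge k^2$, there is $w$ with $\tilde w(u_i)=f(u_i)$ for all $i$ and $\|w\|\le C^k\varrho|f|_{2\varrho}$.

(d) If $\varrho\ge\max(k^2,2z_0)$ and $0<\delta\le\frac12$, there is $w$ with $\tilde w(z_0+\delta u_i)=f(u_i)$ for all $i$ and $\|w\|\le(C/\delta)^k\varrho|f|_{2\varrho}$.

*Proof:* Part (a) follows from $|\phi_z(t)|\le te^{t\sqrt{|z|}}$. Part (b) follows from Hermite's remainder formula on the circle of radius $\varrho'$.

For (c), put $s=\min(T,1)/(2\sqrt\varrho)$ and $\omega(z)=(\phi_z(s)/s)^{2k}$. On $|z|\le2\varrho$ we have $|\omega|\ge4^{-k}$. Let $P$ interpolate $f/\omega$ at the nodes. By Cauchy's formula, the divided differences of order $j$ are at most $2\cdot4^k\varrho^{-j}|f|_{2\varrho}$. Newton's formula then gives

$$|P(z)|\le C^k|f|_{2\varrho}(1+|z|/\varrho)^{k-1}.$$

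The function $\nu\mapsto\nu\,\omega(-\nu^2)P(-\nu^2)$ is odd and entire, of exponential type at most $2ks\le T$. For real $\nu$, we have $\omega(-\nu^2)=(\sin(s\nu)/(s\nu))^{2k}\le C^k(1+\nu^2/\varrho)^{-k}$. The function therefore has $L^2(\mathbb R)$ norm at most $C^k\varrho^{3/4}|f|_{2\varrho}$. By the Paley–Wiener and Plancherel theorems, it equals $\int_0^Tw(t)\sin(\nu t)\,dt$ for a real $w$ with the required bound. Thus $\tilde w=\omega P$.

For (d), part (b) gives $|\mathcal If|_\varrho\le C^k|f|_{2\varrho}$. Since $\mathcal If$ has degree less than $k$, we have $|\mathcal If|_{3\varrho/\delta}\le(3/\delta)^k|\mathcal If|_\varrho$. Apply (c) to $z\mapsto(\mathcal If)((z-z_0)/\delta)$ at the nodes $z_0+\delta u_i$. ∎

### B. Proof of Lemma 4

Let $D$ be a large integer, to be fixed in Step 3, and take $m$ large in terms of $D$. Set

$$K=Dm,\qquad\delta=m^{-3},\qquad\tau=(\delta/D)^K,\qquad\varrho=\max(4,9\pi^2/T^2)\,m^2.$$

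Until $D$ is fixed, the constants $C$ do not depend on it.

**Step 1: Available responses.** For a scalar agent $\dot x=ax+bu$, put $z=a^2+qb^2/r$. The optimality conditions give $Y=\gamma\phi_z$, where

$$\gamma=\frac{M(z-a^2)}{q\dot\phi_z(T)+(M(z-a^2)-qa)\phi_z(T)}.$$

Near $(a,b)=(0,1)$ we may use $(a,z)$ as coordinates, and $\partial\gamma/\partial a>0$ at $(0,z_0)$. Hence $(a,b)\mapsto(z,\gamma)$ is a local diffeomorphism onto a neighborhood of a point $(z_0,\gamma_0)$, with $\gamma_0>0$.

If $A$ and $B$ are diagonal in a common orthonormal basis, the planar tracking problem splits into two scalar ones. The vectors $p\pm u$ are orthogonal whenever $|u|=|p|$. So there is $0<\eta<\min(1/3,z_0)$ such that

$$\tfrac{\gamma_0}2\big[\phi_z\,(p+u)+\phi_{z'}\,(p-u)\big]\quad\text{and}\quad\gamma_0\,\phi_z\,(p+\eta p^\perp) \tag{11}$$

are responses of types in $\Theta$, for all $z,z'\in\mathcal Z=[z_0-\eta,z_0+\eta]$ and all $|u|=|p|$. Here $p^\perp$ is $p$ rotated by a right angle. The second response is obtained with $u=p^\perp$, $z'=z$ and the two gains $(1\pm\eta)\gamma_0$.

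Choose orthonormal coordinates in which $p$ is a positive multiple of $(\tau,1)$. This leaves $\mathcal S$ unchanged. After removing from all responses a common factor in $[c,C]$, which only rescales $\rho$, we may take

$$\gamma_0=1,\qquad p=(\tau,1),\qquad p':=p+\eta p^\perp=(\tau+\eta,\,1-\eta\tau).$$

**Step 2: An orthonormal family.** For $y\in\mathcal Z^m$, let $E(y)\subset L^2(0,T)$ consist of the restrictions of the odd solutions of $\prod_j(\partial_t^2-y_j)e=0$. This space has dimension $m$, depends continuously on $y$, and is invariant under $\partial_t^2$. Let $\Pi$ be the orthogonal projection onto $E(y)^\perp$. Let $\lambda_1(y)\ge\lambda_2(y)\ge\cdots$ be the eigenvalues of $\Pi R$ on $E(y)^\perp$, which are positive and continuous in $y$.

Consider an eigenvector $f$, so that $Rf=\lambda f+e$ with $e\in E(y)$. Put $\zeta=-1/\lambda$. Then $f$ is smooth, $f(0)=0$, and $\ddot f-\zeta f=\zeta\ddot e\in E(y)$. The operator $\partial_t^2-\zeta$ is invertible on $E(y)$, since $\zeta<0<y_j$. Hence $f$ differs from a multiple of $\phi_\zeta$ by an element of $E(y)$. It follows that $f$ is a multiple of $\Pi\phi_\zeta$, and that all eigenvalues are simple.

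For $j=1,\dots,m$, put $\zeta_j(y)=-1/\lambda_{m+j}(y)$. By the min–max principle, $\lambda_{m+j}(y)$ lies between the eigenvalues of $R$ of indices $m+j$ and $2m+j$. Thus

$$(\pi m/T)^2\le-\zeta_j(y)\le\varrho. \tag{12}$$

For large $m$, the continuous map $y\mapsto(z_0+\delta\zeta_j(y))_j$ sends $\mathcal Z^m$ into itself. By Brouwer's theorem, we can fix $y$ with

$$y_j=z_0+\delta\zeta_j,\qquad j=1,\dots,m.$$

These numbers are distinct, so $E=E(y)$ is spanned by the $\phi_{y_j}$. With $\sigma_j=\|\Pi\phi_{\zeta_j}\|$, the functions $f_j=\Pi\phi_{\zeta_j}/\sigma_j$ are orthonormal. We claim that

$$C^{-m}\le\sigma_j\le\|\phi_{\zeta_j}\|\le C,\qquad\prod_{k\ne j}|\zeta_j-\zeta_k|\ge C^{-m}. \tag{13}$$

The upper bound holds because $\zeta_j<0$. For the lower bound on $\sigma_j$, apply Lemma 7(c) to $\prod_i(z-y_i)/(\zeta_j-y_i)$ at the nodes $y_1,\dots,y_m,\zeta_j$. By (12), this gives $w\in E^\perp$ with $\langle w,\phi_{\zeta_j}\rangle=1$ and $\|w\|\le C^m$.

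Finally, the divided difference of $z\mapsto\phi_z$ at $\zeta_1,\dots,\zeta_m$ has norm at most $C^m$, by Cauchy's formula on $|z|=2\varrho$. Its inner product with $f_j$ is $\sigma_j/\prod_{k\ne j}(\zeta_j-\zeta_k)$. This proves (13). We relabel so that $\sigma_1\le\dots\le\sigma_m$.

**Step 3: The constraining types.** Let $z_i=z_0+\eta i/K$ for $i=1,\dots,K$. By (11), with $u=(\tau,-1)$ in the first family, the following are responses:

$$v_i=(\tau\phi_{z_i},\ \phi_{z_0+\delta z_i})\quad(i\le K),\qquad v_{K+j}=\phi_{y_j}p'\quad(j\le m).$$

Put $\vartheta=(1-\eta\tau)/(\eta+\tau)\in(0,1/\eta]$. The orthogonal complement $\mathcal N$ of these responses consists of the pairs $w=(w_1,w_2)$ such that

$$\tilde w_2(z_0+\delta z_i)=-\tau\tilde w_1(z_i)\quad(i\le K),\qquad w_1+\vartheta w_2\in E^\perp. \tag{14}$$

Let $w\in\mathcal N$ and $g(z)=-\tilde w_2(z_0+\delta z)/\tau$. Then $g$ and $\tilde w_1$ have the same interpolant at the $z_i$. Apply Lemma 7(b) with outer radii $K^2/\delta$ and $K^2$ respectively, and then Lemma 7(a). For large $D$,

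$$|g-\tilde w_1|_{2\varrho}\le2\Big(\frac{8\varrho}{K^2}\Big)^K\Big(\frac{\delta^K}{\tau}|\tilde w_2|_{2K^2}+|\tilde w_1|_{K^2}\Big)\le(C/D)^K\|w\|.$$

In particular, $|g|_{2\varrho}\le C^m\|w\|$. Lemma 7(d), applied to $-\tau g$ at the $\zeta_j$, gives a function of norm at most $\tau(C/\delta)^m\|w\|$ with the same projection on $E$ as $w_2$. By (14), $\|(I-\Pi)w_1\|\le(C/D)^K\|w\|$. Splitting $\tilde w_1(\zeta_j)=\langle w_1,\phi_{\zeta_j}\rangle$ along $E$ and $E^\perp$, we obtain

$$|g(\zeta_j)-\sigma_j\langle w_1,f_j\rangle|\le(C/D)^K\|w\|.$$

Define $\tau'=\tau(1-\tau\vartheta)$ and $b_j=-\phi_{y_j}p/(\tau'\sigma_j)$. By (14), $\langle w,b_j\rangle=g(\zeta_j)/\sigma_j$. Hence (13) gives

$$|\langle w,b_j\rangle-\langle w_1,f_j\rangle|\le(C/D)^K\|w\|\qquad(w\in\mathcal N). \tag{15}$$

Next, let $\mathcal A$ be the linear map sending $w_1$ to the least norm $w_2$ that satisfies the first condition in (14). Lemma 7(d) with radius $K^2$, together with Lemma 7(a), gives $\|\mathcal A\|\le\tau(C/\delta)^K=(C/D)^K$. For $f\in E^\perp$, put $w_1=(I+\vartheta\mathcal A)^{-1}f$ and $w_2=\mathcal Aw_1$. Then

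$$w\in\mathcal N,\qquad\|w-(f,0)\|\le(C/D)^K\|f\|. \tag{16}$$

Now fix $D$ so that the factors $(C/D)^K$ above are at most $2^{-m}$.

**Step 4: The inverse Gram matrix.** Let $U:\mathbb R^{K+m}\times\mathbb R^m\to L^2$ have columns $v_1,\dots,v_{K+m},b_1,\dots,b_m$. We first show that $U^*w=\xi$ always has a solution with $\|w\|\le m^{Cm}|\xi|$.

Consider the nodes $\zeta_1,\dots,\zeta_m,z_1,\dots,z_K$. By (12), (13) and the spacing of the $z_i$, the product of the distances from any node to the others is at least $m^{-Cm}$. Their Lagrange basis polynomials are thus at most $m^{Cm}$ on $|z|\le8K^2$. By Lemma 7(d) with radius $4K^2$, any values of size at most one at the points $y_j$ and $z_0+\delta z_i$ are taken by the transform of a function of norm at most $m^{Cm}$.

The last $2m$ equations of $U^*w=\xi$ prescribe $\tilde w_1(y_j)$ and $\tilde w_2(y_j)$, with sizes at most $C|\xi|$. Choose $w_1$ with these values. The first $K$ equations then prescribe $\tilde w_2(z_0+\delta z_i)$, and we choose $w_2$ accordingly. This proves the claim.

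For $S\in\mathcal S$, let $\|w\|_S^2=\langle w,(I-S)w\rangle$ and $\Gamma=(U^*(I-S)^{-1}U)^{-1}$. Then

$$\xi^\top\Gamma\xi=\min\{\|w\|_S^2:\ U^*w=\xi\}.$$

With $\Gamma_{22}$ denoting the last $m\times m$ block, we have, uniformly on $\mathcal S$,

$$\|\Gamma\|\le m^{Cm},\qquad\|\Gamma_{22}-I\|\le C/m. \tag{17}$$

The first bound follows from the claim. For the second, the minimum formula shows that $\Gamma_{22}^{-1}$ is the Gram matrix of the functionals $\langle\cdot,b_j\rangle$ on $(\mathcal N,\|\cdot\|_S)$. So, for a unit vector $\xi\in\mathbb R^m$,

$$(\xi^\top\Gamma_{22}^{-1}\xi)^{1/2}=\sup_{0\ne w\in\mathcal N}\frac{\sum_j\xi_j\langle w,b_j\rangle}{\|w\|_S}.$$

Let $f=(\sum_j\xi_jf_j,0)$. By (5) and (12),

$$\|Sf\|^2\le\langle f,Sf\rangle\le C_0\langle f,Rf\rangle\le C/m^2.$$

By (15), the numerator is therefore within $C\|w\|_S/m$ of $\langle w,(I-S)f\rangle$. The Cauchy–Schwarz inequality bounds the supremum by $1+C/m$. The element of $\mathcal N$ given by (16) shows that it is at least $1-C/m$. This proves (17).

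**Step 5: The remaining types.** Modulo multiples of $p'$, we have $p^\perp\equiv-p/\eta$. As $u$ runs over the circle $|u|=|p|$, we thus obtain $u\equiv tp$ for every $t\in[-3,3]$. By (11), for each $a\in[0,2]$ there is a response equal to

$$a\phi_{y_j}p+(1-a)\phi_{y_k}p=-\tau'\big(a\sigma_jb_j+(1-a)\sigma_kb_k\big),$$

plus a combination of $v_{K+j}$ and $v_{K+k}$ with bounded coefficients.

For $j<k$, take $a=\sigma_k/(\sigma_j+\sigma_k)$ and $a=2\sigma_k/(2\sigma_k-\sigma_j)$. These give multiples of $b_j+b_k$ and of $2b_j-b_k$. Include also the responses $\phi_{y_j}p$. By (13), we obtain $m^2$ responses of the form

$$\psi_\alpha=-\varepsilon_\alpha U\begin{pmatrix}c_\alpha\\a_\alpha\end{pmatrix},\qquad m^{-Cm}\le\varepsilon_\alpha\le C\tau,\qquad|c_\alpha|\le m^{Cm},$$

where $a_\alpha$ runs through the vectors $e_j$, $e_j+e_k$ and $2e_j-e_k$ of $\mathbb R^m$. Together with the $v_i$, they give $L=K+m+m^2\le2m^2$ types. All their responses lie in the range of $U$.

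Let $\mathcal B$ be the ball of symmetric $m\times m$ matrices $H$ with $\|H-I\|\le1/(10\sqrt m)$. The absolute row sums of $H-I$ are at most $1/10$. Give $e_j+e_k$ and $2e_j-e_k$ the respective weights

$$\max(H_{jk},0)+\frac1{100m},\qquad\frac12\Big(\max(-H_{jk},0)+\frac1{100m}\Big).$$

The weighted sum of the matrices $a_\alpha a_\alpha^\top$ then has the same off-diagonal entries as $H$, and its diagonal entries are at most $0.23$. Give the $e_j$ the weights that complete the diagonal. We obtain continuous functions $\omega_\alpha:\mathcal B\to[1/(200m),2]$ with

$$H=\sum_\alpha\omega_\alpha(H)a_\alpha a_\alpha^\top.$$

**Step 6: Exact multiplicity.** Define $\rho(H)$ by giving weight $\omega_\alpha(H)/\varepsilon_\alpha^2$ to the types of Step 5, and a common weight $\Lambda$ to the $v_i$. Then

$$\sum_\alpha\rho_\alpha\psi_\alpha\psi_\alpha^*=UQU^*,\qquad Q=\begin{pmatrix}\Lambda I+Q_{11}&Q_{12}\\Q_{21}&H\end{pmatrix}.$$

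The blocks $Q_{ij}$ are continuous in $H$, independent of $\Lambda$, and of norm at most $m^{Cm}$. Let $\Gamma$ correspond to $S=S(\rho(H))$, and define

$$\Xi(H)=\Gamma_{22}+(Q_{21}-\Gamma_{21})(\Lambda I+Q_{11}-\Gamma_{11})^{-1}(Q_{12}-\Gamma_{12}).$$

Take $\Lambda=m^{C'm}$ with $C'$ a sufficiently large constant. By (17), the inverse exists and $\|\Xi(H)-I\|\le C/m$. For large $m$, $\Xi$ is thus a continuous map of $\mathcal B$ into itself, and Brouwer's theorem gives $H=\Xi(H)$.

For this $H$, the Schur complement of the first block of $Q-\Gamma$ vanishes, so $\dim\ker(Q-\Gamma)=m$. The map $w\mapsto U^*w$ is a bijection from $\ker(I-S-UQU^*)$ onto $\ker(Q-\Gamma)$, with inverse $\xi\mapsto(I-S)^{-1}UQ\xi$. This proves (8). For large $m$, all weights lie in $[m,m^{Cm}]$, also after undoing the rescaling of Step 1. ∎

## Appendix C

### A. Proof of Theorem 5

Take the types of Lemma 4. For $\rho\in(0,\infty)^L$, define

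$$\kappa'=\frac1{2q}\sum_\alpha\rho_\alpha|\beta_\alpha|,\qquad\pi_\alpha=\frac{\rho_\alpha|\beta_\alpha|}{2q\kappa'},\qquad S(\rho)=\sum_\alpha\pi_\alpha S_{\theta_\alpha}.$$

The $\pi_\alpha$ sum to one, so $S$ is a continuous map into $\mathcal S$. Fix $\rho$ as in Lemma 4, and let $P_\theta$ have masses $\pi_\alpha$. Then $cm\le\kappa'\le m^{Cm}$. Choosing $m=\lfloor c_1\log\kappa/\log\log\kappa\rfloor$, with $c_1$ a small constant, ensures $\kappa'\le\kappa$.

Let $Z\in\mathbb R^3$ have a smooth radial density supported in $1\le|Z|\le2$. By Archimedes' theorem, given $|Z|$, the projection of $Z$ on any unit vector is uniform on $[-|Z|,|Z|]$. Its density is therefore at most $\kappa_0=\mathbb E[1/(2|Z|)]$, with equality on $[-1,1]$. Let $P_0$ be the law of $(\kappa_0/\kappa')(Z_1,Z_2)$. It has a smooth radial density, supported in the unit disc for large $m$. Its one-dimensional marginal densities are at most $\kappa'$, with equality near zero. This proves 1).

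For small $\|\hat x\|_\infty$, (6) gives $\bar s_\alpha(\hat x)=2q\kappa'\langle\psi_\alpha,\hat x\rangle/|\beta_\alpha|$. By (7),

$$G(\hat x)=S(\rho)\hat x+\sum_\alpha\rho_\alpha\langle\psi_\alpha,\hat x\rangle\psi_\alpha.$$

The kernel in (8) consists of continuous paths, and a small ball in it is contained in $\mathcal E$. Impose the three linear conditions $\hat x(T)=0$ and $\sum_\alpha\rho_\alpha\langle\psi_\alpha,\hat x\rangle=0$. The last one says that the mean sign of the population is zero. The remaining dimension is at least $m-3$, which proves 2) and 3). ∎

### B. Proof of Theorem 6

Let $m=\lfloor c_1\log N/\log\log N\rfloor$ and take the types of Lemma 4. Assign $2N_\alpha$ agents to type $\alpha$, where $\sum_\alpha2N_\alpha=N$ and $N_\alpha\ge N_*=\lfloor N/(2L)\rfloor$. Apply the lemma to the constant map $S=\sum_\alpha(2N_\alpha/N)S_{\theta_\alpha}$. Place the agents of type $\alpha$ at

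$$x^0=\frac{2q\,i}{N\rho_\alpha}\,\frac{\beta_\alpha}{|\beta_\alpha|^2},\qquad i=\pm\tfrac12,\pm\tfrac32,\dots,\pm(N_\alpha-\tfrac12).$$

Let $\Psi$ have columns $\psi_\alpha$, and put $W=\operatorname{diag}(\rho)\Psi^*(I-S)^{-1}\Psi$. For $s\in\mathbb Z^L$, define $\hat x_s=\frac2N(I-S)^{-1}\Psi s$. When this path is tracked, (6) has the sign of $i+(Ws)_\alpha$.

Suppose $s$ lies in the ellipsoid

$$\mathcal O=\{s\in\mathbb R^L:\ 16|(I-W)s|^2+|s|^2/N_*^2\le1\}.$$

Then $|(Ws)_\alpha-s_\alpha|\le1/4$ and $|s_\alpha|\le N_\alpha$. No agent is indifferent, and exactly $N_\alpha+s_\alpha$ agents of type $\alpha$ choose $p$. By (7), $G(\hat x_s)=S\hat x_s+\frac2N\Psi s=\hat x_s$. Different vectors $s$ produce different choices, and hence different paths.

It remains to count the integer points of $\mathcal O$. The map $w\mapsto\operatorname{diag}(\rho)\Psi^*w$ injects the kernel in (8) into $\ker(I-W)$. So at least $m$ singular values of $I-W$ vanish. At most $\operatorname{rank}W\le Cm$ of them exceed one, and all are at most $m^{Cm}$. The unit ball of $\mathbb R^L$ has volume at least $L^{-L}$, and $L\le2m^2$. Therefore

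$$\operatorname{vol}\mathcal O\ge N_*^m\,m^{-Cm^2}.$$

By van der Corput's theorem [14, Chapter III], a convex body in $\mathbb R^L$ that is symmetric about the origin contains at least $2^{-L}$ times its volume in integer points. The logarithm of the number of fixed points is thus at least $m\log N-Cm^2\log m$. For $c_1$ small enough, this is at least $\frac12m\log N$, as required.

For a fixed assignment of destinations, (3) and (5) determine a unique consistent mean path, which is continuous in the types and initial states. The finitely many strict signs in (6) therefore persist under small perturbations. ∎
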